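# Diagonal Preconditioning from Samples: Limits and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** A diagonal preconditioner for a design matrix is often computed from a batch or a sketch of its rows. We determine how good such a preconditioner can be. Suppose we see $n\gtrsim\log p$ Gaussian rows in dimension $p$, and the best diagonal scaling of their covariance has condition number at most $\bar\kappa$. Up to a squared logarithm, the smallest achievable approximation ratio is

$$1+(1-n/p)_+\min(\bar\kappa,p).$$

With no restriction on the covariance, it is exactly of order $1+(p-n)_+$. Thus column normalization is nearly minimax optimal when a constant fraction of $p$ rows is missing. On the other hand, exactly $p$ rows give a constant ratio for every covariance, although the sample covariance is then nearly singular. The upper bound comes from a new estimator based on null spaces of the data. We also give a polynomial time algorithm with ratio $O(p/m)$ from $p+m$ rows, and show that this rate is optimal under a known conjecture on the spiked Wishart model.

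*Key words*: Diagonal Preconditioning, Condition Number, Sample Complexity, Column Normalization, Minimax Lower Bounds.

## 1. Introduction

The speed of first order methods for least squares is governed by the condition number of the covariance $\Sigma$ of the features, and rescaling the features is the cheapest way to change it. For a positive diagonal matrix $D$, write

$$\kappa(\Sigma;D)=\kappa(D^{-1/2}\Sigma D^{-1/2}),\qquad \kappa^*=\kappa^*(\Sigma)=\min_D\kappa(\Sigma;D).$$

We call $\kappa(\Sigma;D)/\kappa^*$ the *ratio* of $D$. In stochastic optimization $\Sigma$ is unknown, and for very tall matrices it is expensive to form. The preconditioner must then be computed from a matrix $X\in\mathbb R^{n\times p}$ of sampled rows. Let $\hat\Sigma=X^TX/n$. Qu, Ye and Zhou (2020) study two ways of doing this:

- **Column normalization** takes $D=\operatorname{diag}\hat\Sigma$. This is also the scaling used in the standardization step of batch normalization (Ioffe and Szegedy (2015)). It needs only $O(\log p)$ rows.
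- **Adaptive optimal preconditioning** minimizes $\kappa(\hat\Sigma;D)$ by semidefinite programming. It has to wait until the accumulated rows have full rank.

They ask how large the gap between the two is, and name the full rank requirement as a cost of the second. Qu et al. (2025) later reported that a small random sample of the rows often gives a nearly optimal scaling in practice. This leads to the following question.

QUESTION 1. *What is the best ratio that any procedure can guarantee from $n$ rows?*

Earlier work gives two upper bounds. The ratio of $\operatorname{diag}\Sigma$ is at most $p$ (van der Sluis (1969)) and at most $\kappa^*$ (Jambulapati et al. (2023), who also show that this is tight for that preconditioner). For $n=p+m$ with $m\le p$, comparing $\hat\Sigma$ with $\Sigma$ bounds the ratio of the second method by $O((p/m)^4)$. Recent algorithms for optimal scaling (Jambulapati et al. (2023), Gao et al. (2023), Doğan et al. (2025)) assume access to the whole matrix or to products with it. Kelner et al. (2024) learn a scaling from few samples, but with the different goal of a restricted eigenvalue condition for the Lasso. We know of no earlier lower bound for Question 1 that applies to all procedures.

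Throughout, the rows of $X$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\succ0$, and $c,C$ denote positive absolute constants. An *estimator* is a possibly randomized map from $X$ to a positive diagonal matrix. Let $R(n,p,\bar\kappa)$ be the infimum of those $r$ for which some estimator has ratio at most $r$ with probability at least $2/3$, for every $\Sigma$ with $\kappa^*(\Sigma)\le\bar\kappa$.

THEOREM 1. *Let $n\ge C\log(2p)$, $\bar\kappa\in[1,\infty]$, and $t=(1-n/p)_+\min(\bar\kappa,p)$. Then*

$$c\Big(1+\frac{t}{\log^2(2+t)}\Big)\le R(n,p,\bar\kappa)\le C(1+t).$$

*The logarithm can be deleted if $\bar\kappa\le p/n$ or $\bar\kappa\ge p^{3/2}$. In particular, $R(n,p,\infty)\asymp1+(p-n)_+$.*

The theorem has three consequences. First, if $n\le0.99p$ and $2\le\bar\kappa\le p$, no estimator improves on the worst-case ratio of column normalization by more than $O(\log^2\bar\kappa)$. Second, $p$ rows give a constant ratio for every $\Sigma$, even though $\hat\Sigma$ then underestimates $\Sigma$ by a factor of order $p^2$ in some direction. Third, the transition is located exactly: the ratio stays bounded if and only if $p-n=O(1+p/\bar\kappa)$. The same law holds for sketches of deterministic design matrices (Corollary 1).

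| Rows | Earlier guarantee | Best possible ratio | Our polynomial time guarantee |
|---|---|---|---|
| $n=p-m$ | $\min(\bar\kappa,p)$ | $1+\frac mp\min(\bar\kappa,p)$, up to $\log^2$ | as before |
| $n=p$ | $\min(\bar\kappa,p)$ | $1$ | as before |
| $n=p+m$, $C\le m\le p/3$ | $\min(\bar\kappa,p,(p/m)^4)$ | $1$ | $\min(\bar\kappa,p/m)$ |

Table 1. Worst-case ratios, with constants omitted.

Section 2 develops the tools. Sections 3 and 4 prove the upper and lower bounds in Theorem 1, and Section 5 treats polynomial time estimators. The standard Gaussian facts (G1)–(G6) are stated in Appendix A.

## 2. Diagonal Majorants and Sampled Rows

Write $\Omega=\Sigma^{-1}$, $D_i=D_{ii}$, and $\|\cdot\|$ for the Euclidean or operator norm. A good preconditioner satisfies $\Sigma\preceq D$ and has a small value of

$$\phi(D):=\|D^{1/2}\Omega D^{1/2}\|=\min\{\lambda:D\preceq\lambda\Sigma\}.$$

We first show that the condition $\Sigma\preceq D$ can be enforced, up to a constant, from $p/2$ rows. We then show that $\phi(D)$ is controlled by the restriction of $D$ to a random subspace.

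### 2.1. The Set of Diagonal Majorants

For $M\succeq0$ with positive diagonal, define

$$U(M)=\{D\text{ diagonal}:D\succeq M\},\qquad N_M(w)=\inf_{D\in U(M)}\sqrt{w^TDw}.$$

Let $D\wedge D'$ denote *twice* the entrywise minimum of $D$ and $D'$.

LEMMA 1. *(a) The set $\{D^{-1}:D\in U(M)\}$ is convex, and $U(M)$ is closed under $\wedge$.*

*(b) $N_M$ is a norm. It depends only on $(|w_i|)_i$, and $N_M(w)^2\ge w^TMw$.*

*(c) If all $\omega_i>0$ and $D$ minimizes $\sum_i\omega_iD_i$ over $U(M)$, then*

$$\sum_i\omega_iD_i^2/D_i'\le\sum_i\omega_iD_i\quad\text{for all }D'\in U(M).$$

*(d) Let $E$ be a subspace of dimension $m$ on which no coordinate vanishes identically. Then some $D\in U(M)$ satisfies $w^TDw\le mN_M(w)^2$ for all $w\in E$.*

*Proof* (a) The condition $D\succeq M$ is equivalent to $M^{1/2}D^{-1}M^{1/2}\preceq I$. Also $(D\wedge D')^{-1}\preceq(D^{-1}+D'^{-1})/2$.

(b) The function $\sum_iw_i^2/e_i$ is jointly convex in $(w,e)$, so $N_M^2$ is convex by (a). It is homogeneous of degree two and at least $\sum_iM_{ii}w_i^2$, so $N_M$ is a norm. The other claims are immediate.

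(c) Along the feasible path $((1-u)D^{-1}+uD'^{-1})^{-1}$, the $i$th entry has derivative $D_i-D_i^2/D_i'$ at $u=0$. The derivative of the objective is nonnegative.

(d) We use the determinant argument of Lewis (1978). Let the columns of $Y$ be a basis of $E$, and let $Y_i^T$ be its rows. Since each $Y_i\ne0$ and $D\succeq\operatorname{diag}M$ on $U(M)$, the function $\log\det(Y^TDY)$ has a minimizer $D\in U(M)$. Put

$$\omega_i=Y_i^T(Y^TDY)^{-1}Y_i=\max\{w_i^2:w\in E,\ w^TDw\le1\},\qquad\text{so that }\sum_i\omega_iD_i=m.\tag{1}$$

Differentiating as in (c) gives $\sum_i\omega_iD_i^2/D_i'\le m$ for every $D'\in U(M)$. For $w\in E$, Cauchy–Schwarz now gives

$$(w^TDw)^2\le\Big(\sum_iw_i^2D_i^2/D_i'\Big)w^TD'w\le m\,(w^TDw)(w^TD'w).\qquad\square$$

LEMMA 2. *If $n\ge p/2$, then with probability at least $1-Ce^{-cn}$,*

$$\hat\Sigma\preceq9\Sigma,\qquad\text{and}\qquad\Sigma\preceq80D\ \text{ for all }D\in U(\hat\Sigma).\tag{2}$$

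*Proof* The first claim follows from (G2). Let $\Delta=\operatorname{diag}\Sigma$. The set $\{\Sigma^{1/2}v:v^T\Sigma v=1,\ v^T\Delta v\le1/32\}$ has Gaussian width at most $\sqrt{p/32}\le\sqrt n/4$. By (G3), $v^T\hat\Sigma v\ge1/16$ for all these $v$. Hence $\Sigma\preceq16\hat\Sigma+32\Delta$. Chi-square tails and a union bound give $\Delta\preceq2\operatorname{diag}\hat\Sigma$. Every $D\in U(\hat\Sigma)$ dominates both $\hat\Sigma$ and its diagonal. $\square$

On the event (2), every $D\in U(\hat\Sigma)$ satisfies $\kappa(\Sigma;D)\le80\phi(D)$.

### 2.2. Restriction to a Random Subspace

For the analysis we fix a deterministic reference matrix. Let $D^a$ satisfy $\Sigma\preceq D^a\preceq\kappa^*\Sigma$, and let $D^b$ minimize $\operatorname{Tr}(D\Omega)$ over $U(\Sigma)$. Set $D^*=D^a\wedge D^b$ and $T=\operatorname{Tr}(D^*\Omega)$. Then

$$\Sigma\preceq D^*\preceq2\kappa^*\Sigma,\qquad T\le2\kappa^*p,\qquad\operatorname{Tr}(D\Omega)\ge T/2\ \text{ for all }D\in U(\Sigma).\tag{3}$$

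On the event (2), $9D^*\in U(\hat\Sigma)$. Define a probability vector $\mu$ and a monotone, positively homogeneous function $\Psi$ by

$$\mu_i=D_i^*\Omega_{ii}/T,\qquad\Psi(D)=T\Big(\sum_i\mu_i(D_i/D_i^*)^{3/2}\Big)^{2/3}.$$

For any positive numbers $\chi_i$, Hölder's inequality gives

$$\Psi(D)\le T\Big(\sum_i\mu_i\chi_i(D_i/D_i^*)^2\Big)^{1/2}\Big(\sum_i\mu_i\chi_i^{-3}\Big)^{1/6}.\tag{4}$$

The next lemma uses Gordon's theorem in the way familiar from restricted eigenvalue bounds (Raskutti et al. (2010)). The exponent $3/2$ makes the bound uniform in $D$ without a logarithmic loss.

LEMMA 3. *Let $Y\in\mathbb R^{p\times m}$ have i.i.d. $N(0,\Omega)$ columns. With probability at least $1-e^{-cm}$, every positive diagonal $D$ satisfies*

$$\phi(D)\le\frac{50}{m}\max\big(\|Y^TDY\|,\ \Psi(D)\big).$$

*Proof* Let $V$ be the set of $v$ such that $v^T\Omega v=1$ and $\Psi(D)\,v^TD^{-1}v\le m/50$ for some $D$. For $y\sim N(0,\Omega)$, put $g_i=y_i/\sqrt{\Omega_{ii}}$. If $v\in V$ and $D$ is a corresponding matrix, Cauchy–Schwarz and Hölder give

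$$\langle y,v\rangle^2\le(v^TD^{-1}v)\,T\sum_i\mu_i\frac{D_i}{D_i^*}g_i^2\le\frac m{50}\Big(\sum_i\mu_ig_i^6\Big)^{1/3}.$$

So $\Omega^{1/2}V$ has Gaussian width at most $15^{1/6}\sqrt{m/50}\le\sqrt m/4$. By (G3), with the stated probability, $\|Y^Tv\|^2\ge m/16$ on $V$.

Given any $D$, choose $v$ with $v^T\Omega v=1$ and $v^TD^{-1}v=1/\phi(D)$. If $\phi(D)\ge50\Psi(D)/m$, then $v\in V$, and so $m/16\le\|Y^Tv\|^2\le\|Y^TDY\|/\phi(D)$. $\square$

## 3. Optimal Diagonal Preconditioning from the Null Space

Let $E_m$ be the null space of the first $p-m$ rows of $X$. It is the image under $\Sigma^{-1/2}$ of a uniformly random $m$-dimensional subspace. It therefore has the law of the span of $m$ independent samples from $N(0,\Omega)$. Lemma 3 suggests choosing a majorant that is small on $E_m$. Since we observe only the span and not the samples, we measure smallness against the other majorants:

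$$\rho(E)=\min_{D\in U(\hat\Sigma)}\ \max_{0\ne w\in E}\frac{w^TDw}{N_{\hat\Sigma}(w)^2}\ \ge1.$$

Almost surely no coordinate vanishes on $E_m$, so the minimum is attained. The algorithm below uses two large absolute constants $C_0,C_1$. It does not need to know $\kappa^*$.

**Algorithm 1**

*Step 0.* Given $\delta\in(0,1/2)$, let $m_0=\max(p-n,\lceil C_1\log(2/\delta)\rceil)$. If $m_0>p/2$, return $\operatorname{diag}\hat\Sigma$.

*Step 1.* Let $\hat m$ be the largest integer $m\in[m_0,p/2]$ with $\rho(E_m)\le C_0$, or $m_0$ if there is none. Let $D^{(1)}$ attain $\rho(E_{\hat m})$.

*Step 2.* Set $\omega_i=\max\{w_i^2:w\in E_{\hat m},\ w^TD^{(1)}w\le1\}$. Let $D^{(2)}$ minimize $\sum_i\omega_iD_i$ over $U(\hat\Sigma)$.

*Step 3.* Return $\hat D=D^{(1)}\wedge D^{(2)}$.

Step 1 maximizes a ratio of norms over a subspace, and we do not claim that it runs in polynomial time. Section 5 addresses this.

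THEOREM 2. *If $n\ge C\log(p/\delta)$, then for every $\Sigma\succ0$, with probability at least $1-\delta$,*

$$\frac{\kappa(\Sigma;\hat D)}{\kappa^*}\le C\Big(1+\frac{\min(\kappa^*,p)}p\Big((p-n)_++\log\frac1\delta\Big)\Big).$$

*Proof* Suppose first that $m_0>p/2$. We recall the known argument for $\Delta=\operatorname{diag}\Sigma$. Both $\Sigma$ and $\Delta$ lie between $D^a/\kappa^*$ and $D^a$, and $\operatorname{Tr}(\Delta^{-1}\Sigma)=p$. Hence $\Delta/\kappa^*\preceq\Sigma\preceq\min(\kappa^*,p)\Delta$. With probability at least $1-\delta$, $\operatorname{diag}\hat\Sigma$ is within a factor $2$ of $\Delta$. Its ratio is then at most $4\min(\kappa^*,p)\le8m_0\min(\kappa^*,p)/p$.

Now let $m_0\le p/2$, so that $n\ge p/2$.

*The good event.* On an enlarged probability space, for each $m\in[m_0,p/2]$, write $E_m$ as the column span of $Y=\Sigma^{-1/2}Z$, where $Z$ is a $p\times m$ standard Gaussian matrix. Let $\chi_i=\|Y_i\|^2/(m\Omega_{ii})$. With probability at least $1-Ce^{-cm}$, the conclusion of Lemma 3 holds together with the following:

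(i) $\|Y^TD^*Y\|\le C(T+m\kappa^*)$;

(ii) $Y^T\Sigma Y\succeq cpI$;

(iii) $\sum_i\mu_i\chi_i^{-3}\le C$;

(iv) if $m\le T/(100\kappa^*)$, then $N_\Sigma(Yz)\ge\sqrt T\|z\|/4$ for all $z$.

Here (i) follows from (G1) and (3), (ii) from (G2), and (iii) from (G6). For (iv), the norm $g\mapsto N_\Sigma(\Sigma^{-1/2}g)$ is at most $\sqrt{2\kappa^*}\|g\|$ by (3). For $y\sim N(0,\Omega)$, Lemma 1(b), Jensen's inequality and (3) give

$$\mathbb EN_\Sigma(y)=\mathbb EN_\Sigma(|y|)\ge N_\Sigma(\mathbb E|y|)=\Big(\frac2\pi\min_{D\in U(\Sigma)}\operatorname{Tr}(D\Omega)\Big)^{1/2}\ge\sqrt{T/\pi}.$$

So (G2) with $u=\sqrt m$ gives the lower bound $\sqrt{T/\pi}-2\sqrt{2\kappa^*m}\ge\sqrt T/4$ on unit vectors $z$. This is the lower half of the Dvoretzky–Milman theorem for $N_\Sigma$.

For $C_1$ large, a union bound shows that (2) and these statements for all $m$ hold with probability at least $1-\delta$. We work on this event.

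*A bound in terms of $\rho$.* Take $m=\hat m$. Since $9D^*\in U(\hat\Sigma)$, (i) gives

$$Y^TD^{(1)}Y\preceq9\rho(E_m)\,Y^TD^*Y\preceq\beta I,\qquad\beta:=C\rho(E_m)(T+m\kappa^*)\ge T.$$

The identities (1), applied to $D^{(1)}$, give $\omega_i\ge\|Y_i\|^2/\beta$ and $\sum_i\omega_iD_i^{(1)}=m$. Lemma 1(c) with $D'=9D^*$ gives

$$\sum_i\omega_i(D_i^{(2)})^2/D_i^*\le9\sum_i\omega_iD_i^{(2)}\le9m.$$

Therefore $T\sum_i\mu_i\chi_i(D^{(2)}_i/D_i^*)^2\le9\beta$. By (4) and (iii), $\Psi(D^{(2)})\le C\sqrt{T\beta}\le C\beta$. Now $\hat D$ belongs to $U(\hat\Sigma)$ and is dominated by both $2D^{(1)}$ and $2D^{(2)}$. Lemma 3 yields

$$\frac{\kappa(\Sigma;\hat D)}{\kappa^*}\le C\rho(E_{\hat m})\Big(1+\frac T{\hat m\kappa^*}\Big).\tag{5}$$

*The choice of dimension.* By (2), $N_{\hat\Sigma}(w)^2\ge N_\Sigma(w)^2/80\ge w^T\Sigma w/80$. Let $m_1=\lfloor T/(100\kappa^*)\rfloor$, which is at most $p/2$ by (3).

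Suppose $m_1\ge m_0$. Use the majorant $9D^*$ in the definition of $\rho(E_{m_1})$. By (i) and (iv), $\rho(E_{m_1})$ is at most an absolute constant, which we take as $C_0$. Hence $\hat m\ge m_1$ and $\rho(E_{\hat m})\le C_0$, and (5) is bounded by a constant.

Suppose $m_1<m_0$. Then $T<100m_0\kappa^*$, so the last factor of (5) is bounded. The majorant $9D^*$, with (i) and (ii), gives $\rho(E_{m_0})\le Cm_0\kappa^*/p$. Lemma 1(d) gives $\rho(E_{m_0})\le m_0$. Since $\rho(E_{\hat m})\le\max(C_0,\rho(E_{m_0}))$, the theorem follows. $\square$

## 4. Limits of Diagonal Preconditioning below Full Rank

We now show that the loss caused by missing rows is unavoidable. All the lower bounds come from one family of distributions.

THEOREM 3. *Let $n\ge2$ and $m=p-n$. Let $k,L,s$ be positive integers and $\sigma\in(0,1]$, with*

$$8kLs\le m,\qquad\sigma^2mn/p\le4^ks.\tag{6}$$

*Put $K=k^2Lp/(\sigma m)$. There is a distribution on $\Sigma$ such that, for every estimator $\hat D$, with probability at least $3/4$,*

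$$\kappa^*(\Sigma)\le CK\qquad\text{and}\qquad\kappa(\Sigma;\hat D)\ge cLK.$$

*Proof* See Appendix B.

**Proof Strategy** We give $L$ groups of coordinates a strong common factor. This forces a majorant to be large on most groups, although it may be small on any one of them. One hidden group is nearly linearly dependent on the remaining coordinates, and a good majorant must be small there. The use of one large and one small eigenvalue goes back to the example of Jambulapati et al. (2023).

The difficulty is that a near dependence can be detected even when $n<p$. We therefore give every group $k$ layers of weaker dependencies, and perturb their strengths on the hidden group with alternating signs. A conjugate prior makes the marginal likelihood explicit. The hidden group enters it only through a rational function of a Gram matrix, and the signs make this function of order $2^{-k}$ on the spectrum. The cancellation is related to the moment matching used in lower bounds for estimating explained variance (Verzelen and Gassiat (2018), Kong and Valiant (2018)).

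*Proof of Theorem 1* The upper bound is Theorem 2 with $\delta=1/3$. For the lower bound, since $R\ge1$, we may assume that $t$ exceeds a large constant. Then $m=p-n>0$ and $t\le m$. Theorem 3 gives $R\ge cL$ whenever (6) holds and $CK\le\bar\kappa$. Let $\eta$ be a small absolute constant.

In general, take $\sigma=1$, $k=\lceil\log_2t\rceil$, $L=\lfloor\eta t/k^2\rfloor$ and $s=\lfloor m/(8kL)\rfloor$. Then $s\ge1$ and $m\le16kLs\le t^2s\le4^ks$. Also $K\le\eta tp/m\le\eta\bar\kappa$.

If $\bar\kappa\le p/n$, then $m\ge p/2$ because $t$ is large. Take $\sigma=k=1$, $s=n$ and $L=\lfloor\eta\bar\kappa\rfloor$, so that $K\le2\eta\bar\kappa$.

If $\bar\kappa\ge p^{3/2}$, take $k=s=1$, $\sigma=m^{-1/2}$ and $L=\lfloor\eta m\rfloor$, so that $K\le\eta p^{3/2}$.

In the last two cases (6) is immediate and $L\ge ct$. $\square$

The result also applies to a fixed matrix $A\in\mathbb R^{N\times p}$ of full column rank. A *row query* returns $A^Tz$ for a chosen $z\in\mathbb R^N$. This model includes adaptive row sampling and linear sketches of the rows.

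COROLLARY 1. *Let $N\ge Cp$. Theorem 1 also holds for the best ratio achievable for $A^TA$ with $n$ adaptive row queries, in the worst case over $A$ with $\kappa^*(A^TA)\le\bar\kappa$.*

*Proof* Independent Gaussian queries return i.i.d. $N(0,A^TA)$ vectors, which gives the upper bound. For the lower bound, draw $\Sigma$ as in Theorem 3 and let $A$ have i.i.d. $N(0,\Sigma)$ rows. We may assume that the queries are orthonormal. By rotational invariance, each answer is then $N(0,\Sigma)$ conditionally on $\Sigma$ and the past, so the procedure is an estimator in our sense. By (G2), $\Sigma/2\preceq A^TA/N\preceq2\Sigma$ with probability at least $0.99$. This changes every condition number by a factor of at most $4$. $\square$

## 5. Diagonal Preconditioning in Polynomial Time

### 5.1. Two Semidefinite Programs

Above full rank, the search in Step 1 can be replaced by the semidefinite program of Qu, Ye and Zhou (2020). The correction in Step 2 then gives the bound $p/m$ in place of $(p/m)^4$.

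**Algorithm 2**

*Step 1.* Find a diagonal $D^{(1)}$ with $\hat\Sigma\preceq D^{(1)}\preceq\kappa^*(\hat\Sigma)\hat\Sigma$.

*Step 2.* Let $D^{(2)}$ minimize $\operatorname{Tr}(D\hat\Sigma^{-1})$ over $U(\hat\Sigma)$.

*Step 3.* Return $\hat D=D^{(1)}\wedge D^{(2)}$.

THEOREM 4. *If $n=p+m$ with $C\log(2/\delta)\le m\le p/3$, then for every $\Sigma\succ0$, Algorithm 2 has ratio at most $Cp/m$ with probability at least $1-\delta$.*

*Proof* See Appendix C.

### 5.2. A Conditional Lower Bound

Fix an integer $L\ge100$ and $\alpha\in[1,1+1/L]$, and let $p\to\infty$ with $n=\lceil\alpha p\rceil$. Let $y\in\mathbb R^p$ have i.i.d. entries equal to $\pm\sqrt{L/p}$ with probability $1/(2L)$ each, and to $0$ otherwise. Put $\beta=1-1/L$. The *negatively spiked Wishart problem* asks to distinguish $n$ samples of $N(0,I)$ from $n$ samples of $N(0,I-\beta yy^T)$. On the negligible event $\beta\|y\|^2\ge1$, replace $y$ by $0$.

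Since $\beta^2<1/\alpha$, this problem lies below the spectral threshold. Bandeira et al. (2020) conjecture, with evidence from low-degree polynomials, that no polynomial time test has vanishing error in this regime. Kelner et al. (2024) used a sparser version of the problem in a related reduction to sparse regression.

PROPOSITION 1. *Suppose a polynomial time estimator has ratio at most $10^{-5}L$ with probability $1-o(1)$, uniformly over $\Sigma$ with $\kappa^*(\Sigma)\le4L$. Then a polynomial time test solves the problem above with error $o(1)$.*

*Proof* See Appendix C.

REMARK 1. Under the conjecture, the choice $\alpha=1+1/L$ shows that the rate $p/m$ in Theorem 4 is optimal when $m/p$ is a small constant. The choice $\alpha=1$ shows that at $n=p$, for fixed $\bar\kappa$, efficient estimators lose a factor of order $\bar\kappa$, as column normalization does. Algorithm 1 with $\delta=1/p$ loses only an absolute constant. These are the only conditional conclusions in the paper.

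## 6. Conclusion

Up to a squared logarithm, the cost of learning a diagonal preconditioner from data is the worst-case loss of column normalization, $\min(\bar\kappa,p)$, multiplied by the fraction of rows missing from full rank. This gives a minimax justification for column normalization on small batches. It also shows that waiting for nearly full rank is necessary for any procedure that is to approach the optimal scaling on every covariance. Outside the two regimes named in Theorem 1, we have not determined whether the factor $\log^2(2+t)$ is necessary.

## Appendix A: Basic Facts about Gaussian Matrices

Here $G$ and $g$ have i.i.d. standard normal entries. Facts (G1)–(G3) are the Chevet–Gordon inequalities combined with Gaussian concentration (Gordon (1985, 1988), Davidson and Szarek (2001)).

**(G1)** If $G$ has $m$ columns and $A$ is fixed, then $\|AG\|^2\le C(\|A\|_F^2+m\|A\|^2)$, both in expectation and with probability at least $1-e^{-m}$.

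**(G2)** Let $G$ be $p\times m$ and let $N\le\ell\|\cdot\|$ be a norm on $\mathbb R^p$. With probability at least $1-e^{-u^2/2}$,
$$\min_{\|z\|=1}N(Gz)\ge\mathbb EN(g)-\ell(\sqrt m+u).$$
Each of the bounds $\|G\|\le\sqrt p+\sqrt m+u$ and $\min_{\|z\|=1}\|Gz\|\ge\sqrt p-\sqrt m-u$ also holds with that probability.

**(G3)** Let $G$ have $m$ rows, and let $V$ be a set of unit vectors with Gaussian width $\mathbb E\sup_{v\in V}\langle g,v\rangle\le\sqrt m/4$. Then $\inf_{v\in V}\|Gv\|\ge\sqrt m/4$ with probability at least $1-e^{-cm}$.

**(G4)** Let $G$ be $n\times(n+m)$ with $n\ge2$ and $m\ge4$. Then $\mathbb E\operatorname{Tr}(GG^T)^{-1}=n/(m-1)$ and $\mathbb E\,\sigma_{\min}(G)^{-1}\le e\sqrt{n+m}/m$. Moreover $\sigma_{\min}(G)\ge cm/\sqrt{n+m}$ with probability at least $1-e^{-m}$ (Halko et al. (2011), Propositions 10.2 and 10.4).

**(G5)** If $G$ is $n\times n$, its $l$th smallest singular value is at most $Cl/\sqrt n$ with probability at least $1-e^{-cl}$ (Szarek (1991); Wei (2016), Theorem 1.6).

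**(G6)** Let $\nu\ge12$, let each $\xi_i$ have law $\chi^2_\nu/\nu$, with arbitrary dependence, and let $\mu$ be a fixed probability vector. Then $\sum_i\mu_i(\xi_i^3+\xi_i^{-3})\le C$ with probability at least $1-e^{-\nu}$.

To verify (G6), note that the Gamma integral gives $\mathbb E\xi_i^{\pm\nu/4}\le C^\nu$. By Jensen's inequality, $\mathbb E(\sum_i\mu_i\xi_i^{\pm3})^{\nu/12}\le C^\nu$. Now apply Markov's inequality.

## Appendix B: Omitted Proof of the Lower Bound

We prove Theorem 3. Set

$$q=Ls,\qquad b=p-2q,\qquad\tau=\frac p{\sigma m}\ge1,\qquad\theta=L\tau,$$

so that $K=k^2\theta$. With a small absolute constant $c_0\le1$, fixed in Step 3, set

$$x_0=c_0m^2/p,\qquad a=\sigma x_0,\qquad\lambda=x_0/k^2,\qquad\lambda_j=m/K+j^2\lambda\quad(0\le j\le k).$$

Define

$$h(x)=\frac a{x+\lambda_0}\prod_{j=1}^k\frac{j^2\lambda}{x+\lambda_j}=a\sum_{j=0}^k\frac{\gamma_j}{x+\lambda_j}.$$

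Computing residues gives $\gamma_0=1$ and

$$\gamma_j=\frac{2(-1)^j(k!)^2}{(k-j)!\,(k+j)!}\qquad(j\ge1),$$

so $|\gamma_j|\le2$. Since $j^2\lambda\le x_0$,

$$0<h(x)\le\sigma2^{-k}x_0/x\qquad\text{for }x\ge x_0.\tag{7}$$

**Step 1: the prior.** Partition $\{1,\dots,q\}$ into groups $S_1,\dots,S_L$ of size $s$. Choose $J$ uniformly in $\{1,\dots,L\}$. Let $v\in\mathbb R^q$ have independent uniform entries $\pm s^{-1/2}$ on $S_J$ and zeros elsewhere. Put

$$A_0=\sqrt{a/\lambda_0}\;v,\qquad A_j=\big[(a/\lambda_j)(2I_q+\gamma_jvv^T)\big]^{1/2}\quad(1\le j\le k).$$

For $B_0\in\mathbb R^{b\times1}$ and $B_1,\dots,B_k\in\mathbb R^{b\times q}$, let

$$F=\begin{pmatrix}A_0&A_1&\cdots&A_k\\B_0&B_1&\cdots&B_k\end{pmatrix}.$$

Given $v$, draw $(B_j)$ from the density proportional to

$$\det(I+FF^T)^{-n/2}\exp\Big(-\frac12\sum_j\lambda_j\|B_j\|_F^2\Big).$$

This function is integrable, since the determinant is at least $1$.

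Let $(\xi_1,\xi_2)\in\mathbb R^q\times\mathbb R^b$ have law $N(0,(I+FF^T)^{-1})$. Independently, let $\zeta\sim N(0,I_q+\theta uu^T)$ with $u=\mathbf 1/\sqrt q$. Define $\Sigma$ as the covariance, given $F$, of

$$\Big(\frac{\zeta+\xi_1}{\sqrt2},\ \frac{\zeta-\xi_1}{\sqrt2},\ \xi_2\Big)\in\mathbb R^p.\tag{8}$$

The samples of $\zeta$ are independent of everything else, so we treat them as internal randomness of the estimator. Let $X_1\in\mathbb R^{n\times q}$ and $X_2\in\mathbb R^{n\times b}$ hold the samples of $\xi_1$ and $\xi_2$, and let $W=X_2X_2^T$.

**Step 2: the marginal likelihood.** The determinant in the prior cancels the one in the likelihood. Given $v$, the joint density of $(B,X_1,X_2)$ is proportional to $e^{-Q/2}$, where

$$Q=\|X_1\|_F^2+\|X_2\|_F^2+\sum_{j=0}^k\big(\|X_1A_j+X_2B_j\|_F^2+\lambda_j\|B_j\|_F^2\big).$$

Completing the square shows that, given $(v,X_1,X_2)$,

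$$B_j=-X_2^T(W+\lambda_jI)^{-1}X_1A_j+(X_2^TX_2+\lambda_jI)^{-1/2}G_j,\tag{9}$$

with $G_j$ standard Gaussian. Integrating out $B_j$ produces a factor depending only on $X_2$, and replaces the $j$th summand of $Q$ by

$$\lambda_j\operatorname{Tr}\big(A_jA_j^TX_1^T(W+\lambda_jI)^{-1}X_1\big).$$

Summing over $j$, we find that given $(v,X_2)$, the vector $\operatorname{vec}X_1$ is centered Gaussian with inverse covariance

$$I_q\otimes P+vv^T\otimes h(W),\qquad P=I_n+2a\sum_{j=1}^k(W+\lambda_jI)^{-1}.\tag{10}$$

The determinant of (10) does not depend on the unit vector $v$. Integrating out $X_1$ therefore shows that $X_2$ is independent of $(J,v)$.

**Step 3: the spectrum of $W$.** Given $F$, the covariance of $\xi_2$ is the identity minus a positive semidefinite matrix of rank at most $kq+1$. It thus dominates an orthogonal projection of rank $b-kq-1$. By (6), this rank is at least $n+m-4kq\ge n+m/2$. Hence $W\succeq GG^T$ for a standard Gaussian $G$ with $n$ rows and between $n+m/2$ and $p$ columns. Note that $m\ge8$. By (G4) and Markov's inequality, for $c_0$ small enough the event

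$$\mathcal E=\Big\{W\succeq x_0I,\quad x_0\operatorname{Tr}W^{-1}\le\frac{mn}{200p}\Big\}$$

has probability at least $0.98$. On $\mathcal E$, (7) and (6) give

$$\|h(W)\|\le\tfrac12,\qquad\|h(W)\|_F^2\le\sigma^24^{-k}x_0\operatorname{Tr}W^{-1}\le s/200.\tag{11}$$

**Step 4: a good scaling exists.** By (10), the covariance of $\operatorname{vec}X_1$ given $(v,X_2)$ is at most the identity. Replacing $X_1$ by a standard Gaussian matrix can therefore only increase the expectation of a convex function. We have

$$W(W+\lambda_jI)^{-2}\preceq W^{-1},\qquad\|A_j\|^2\le\frac{4x_0}{\lambda_j},\qquad\operatorname{Tr}(X_2^TX_2+\lambda_jI)^{-1}\le\frac{b-n}{\lambda_j}+\operatorname{Tr}W^{-1}.$$

Applying (G1) to both terms of (9) gives, on $\mathcal E$,

$$\mathbb E\big[\|B_j\|^2\mid v,X_2\big]\le C\frac{x_0}{\lambda_j}\Big(\operatorname{Tr}W^{-1}+\frac q{x_0}\Big)+C\Big(\frac{b-n+q}{\lambda_j}+\operatorname{Tr}W^{-1}\Big)\le C\Big(\frac m{\lambda_j}+\frac m{x_0}\Big).$$

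The sum over $j$ is at most $C(K+k^2m/x_0)\le CK$. So the probability that $\mathcal E$ holds and $\sum_j\|B_j\|^2>CK$ is at most $0.05$, for $C$ large.

Let $d$ be the $q\times q$ diagonal matrix with entries $\tau$ on $S_J$ and $\theta$ elsewhere, and let $D^\circ=\operatorname{diag}(d,d,I_b)$. This matrix commutes with the orthogonal change of variables in (8), so we may work in the coordinates $(\zeta,\xi_1,\xi_2)$. Since $\theta u^Td^{-1}u\le2$, we have $\theta uu^T\preceq2d$, and thus $\Sigma\preceq3D^\circ$. Moreover,

$$\|d^{1/2}A_0\|^2=\tau a/\lambda_0=c_0K,\qquad\|d^{1/2}A_j\|^2\le4\theta a/\lambda_j\le4K/j^2\quad(j\ge1).$$

Whenever $\sum_j\|B_j\|^2\le CK$, it follows that

$$\kappa^*(\Sigma)\le3\phi(D^\circ)\le3\Big(\theta+\sum_j\big(\|d^{1/2}A_j\|^2+\|B_j\|^2\big)\Big)\le CK.$$

**Step 5: the hidden group cannot be found.** We use the standard second moment calculation for spiked models (see Perry et al. (2018)). Fix $X_2$ in $\mathcal E$. After whitening by $P^{1/2}$, the covariance corresponding to (10) is $I-vv^T\otimes H$, where

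$$H=I-\big(I+P^{-1/2}h(W)P^{-1/2}\big)^{-1}.$$

Since $0\preceq H\preceq P^{-1/2}h(W)P^{-1/2}$ and $P\succeq I$, the bounds (11) hold for $H$ as well.

Let $\mathbb P_l$ be the law of $X_1$ given $X_2$ and $J=l$. Let $\mathbb Q$ be the centered Gaussian law with inverse covariance $I_q\otimes P$. For independent sign vectors $v,v'$ on $S_l$, normalized as above, Gaussian integration gives

$$1+\chi^2(\mathbb P_l\,\|\,\mathbb Q)=\mathbb E\det\big(I-\langle v,v'\rangle^2H^2\big)^{-1/2}\le\mathbb E\exp\Big(\frac s{200}\langle v,v'\rangle^2\Big)\le0.99^{-1/2}.$$

The last step holds because $\langle v,v'\rangle$ is sub-Gaussian with variance proxy $1/s$. Thus every $\mathbb P_l$ is within total variation distance $0.04$ of $\mathbb Q$.

Each group corresponds to $2s$ coordinates in (8). Let $e_l$ be the average of $1/\hat D_i$ over the coordinates of group $l$, and let $\bar e$ be the average of $e_1,\dots,e_L$. Fewer than $L/10$ groups have $e_l>10\bar e$. Since $J$ is uniform given $X_2$, comparison with $\mathbb Q$ gives

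$$\Pr(\mathcal E\text{ and }e_J>10\bar e)\le0.1+0.04.$$

**Step 6: the loss.** The common factor in $\zeta$ gives $\|\hat D^{-1/2}\Sigma\hat D^{-1/2}\|\ge\theta\bar e$. Also $\Omega\succeq ff^T$ for $f=(A_0/\sqrt2,\,-A_0/\sqrt2,\,B_0)$. By the inequality between arithmetic and harmonic means,

$$\phi(\hat D)\ge f^T\hat Df\ge\frac a{\lambda_0e_J}=\frac{c_0K}{\tau e_J}.$$

If $e_J\le10\bar e$, multiplying these two bounds gives $\kappa(\Sigma;\hat D)\ge c_0LK/10$. The total failure probability in Steps 3–5 is at most $0.02+0.05+0.14<1/4$. $\square$

## Appendix C: Omitted Proofs for Polynomial Time Estimators

*Proof of Theorem 4* Each event used below has probability at least $1-Ce^{-cm}$. Assume (2). Write $X=G\Sigma^{1/2}$ and $S=G^TG/n$. By (G4) and (2), $c(m/p)^2I\preceq S\preceq9I$, so

$$\kappa^*(\hat\Sigma)\le C\kappa^*p^2/m^2.$$

Append $m$ independent Gaussian columns to $G$. By interlacing, the $m$th smallest singular value of $G$ is at most the $2m$th smallest singular value of the resulting square matrix. By (G5), the $m$ smallest eigenvalues of $S$ are at most $C(m/p)^2$.

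The span of the corresponding eigenvectors is a uniformly random subspace. We may therefore write it as the column span of a standard Gaussian $Z\in\mathbb R^{p\times m}$. For $Y=\Sigma^{-1/2}Z$,

$$Y^TD^{(1)}Y\preceq\kappa^*(\hat\Sigma)\,Z^TSZ\preceq C\kappa^*Z^TZ\preceq C\kappa^*p\,I.$$

Next let $\omega_i=(\hat\Sigma^{-1})_{ii}$ and $\chi_i=(m+1)\omega_i/(n\Omega_{ii})$. Since $n/\omega_i$ is the residual sum of squares from regressing column $i$ on the others, $1/\chi_i$ has law $\chi^2_{m+1}/(m+1)$. Lemma 1(c) and the minimality of $D^{(2)}$ give

$$\sum_i\omega_i(D_i^{(2)})^2/D_i^*\le9\sum_i\omega_iD_i^{(2)}\le81\sum_i\omega_iD_i^*.$$

Equivalently, $\sum_i\mu_i\chi_i(D^{(2)}_i/D_i^*)^2\le81\sum_i\mu_i\chi_i$. By (G6), (4) and (3), $\Psi(D^{(2)})\le CT\le C\kappa^*p$. Lemma 3 now gives $\kappa(\Sigma;\hat D)\le80\phi(\hat D)\le C\kappa^*p/m$. $\square$

*Proof of Proposition 1* Given the sample $X$, add an independent $N(0,Luu^T)$ vector to each row, where $u=\mathbf 1/\sqrt p$. Run the estimator on the result to obtain $\hat D$. Let $S$ index the $\lfloor p/100\rfloor$ smallest entries of $\hat D$, and let $X_S$ be the corresponding columns of the original sample. Declare a spike if $\sigma_{\min}(X_S)<\sqrt n/2$.

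Under the null hypothesis, (G2) shows that a fixed set $S$ triggers this with probability at most $e^{-0.08n}$. There are at most $e^{0.06p}$ sets of this size, so the error is $o(1)$.

Under the alternative, the estimator sees $\Sigma=I-\beta yy^T+Luu^T$. The following statements hold with probability $1-o(1)$. If $D^\circ$ equals $1$ on the support of $y$ and $L$ elsewhere, then

$$(1/L-o(1))D^\circ\preceq\Sigma\preceq(3+o(1))D^\circ,$$

so $\kappa^*\le4L$. We may therefore rescale $\hat D$ so that $\Sigma\preceq\hat D\preceq4\cdot10^{-5}L^2\Sigma$. Since $y^T\Sigma y=1/L+o(1)$, we get $y^T\hat Dy\le5\cdot10^{-5}L$.

From $Luu^T\preceq\hat D$ we get $\sum_i1/\hat D_i\le p/L$, so $\hat D_i\ge L/100$ outside $S$. Hence $\|y_{S^c}\|^2\le0.005$ and $\|y_S\|\ge0.99$. Finally,

$$\|X_Sy_S\|\le\|Xy\|+\|X\|\,\|y_{S^c}\|\le\big(L^{-1/2}+3\sqrt{0.005}+o(1)\big)\sqrt n<0.32\sqrt n.$$

Thus $\sigma_{\min}(X_S)<\sqrt n/2$, and the test declares a spike. $\square$
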